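\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\name}{SubTrial}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Multi-Agent Linear Bandits with Misspecified Subspaces:\\ Robustness Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider $N$ agents who play a stochastic linear bandit in $\R^d$ and hold a list of $K$ subspaces of dimension $m$. Chawla, Sankararaman and Shakkottai showed that the agents can divide the search through the list when one subspace contains the unknown vector exactly, and asked whether this benefit can be made robust to errors in the list. We show that, for any fixed action set, it can, at the cost of logarithmic factors only. Exchanging subspace indices and single bits over a gossip graph, every agent attains regret $\widetilde O(m\sqrt{\lceil K/N\rceil T}+\min\{\zeta T,d\sqrt T\})$, plus a term linear in the spreading time of the graph. Here $\zeta$ is the \emph{unknown} distance from the vector to the nearest subspace. On the complete graph, the same bound holds on average when every agent has its own vector, its own action set and its own error. For $K\le N$ the latter bound is minimax optimal up to logarithmic factors, even among algorithms that are told the best subspace and the errors and that share all their data. If action sets may be chosen adaptively, no such guarantee is possible.
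\end{abstract}

\section{Introduction}
A linear bandit in $\R^d$ has minimax regret of order $d\sqrt T$, up to logarithmic factors. Knowing an $m$-dimensional subspace that contains the unknown vector lowers this to $m\sqrt T$. Chawla, Sankararaman and Shakkottai \cite{css} observed that a large team needs only a \emph{list} of $K$ candidate subspaces. In their SubGoss algorithm, each of $N$ agents examines about $K/N$ candidates and the agents gossip the index of the best one.

Their guarantee requires an exact list. In applications the list is estimated from earlier data, and \cite{css} ends by asking for algorithms that keep the benefit of collaboration when the subspaces are misspecified. A complete answer should meet three demands without knowing the size of the error. It should have the collaborative rate when the list is exact, it should degrade at the best possible rate as the error grows, and it should never lose the $d\sqrt T$ guarantee that an agent gets by ignoring the list.

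These demands appear to conflict. An agent can discover that the list is wrong only by exploring outside it, and that exploration is wasted when the list is right. Generic model selection pays for this conflict: tuned to give $m\sqrt T$ on a correct subspace, it gives $d^2\sqrt T/m$ on an incorrect one. We show that all three demands can nevertheless be met.

\medskip\noindent\textbf{Model Overview:}
Agent $i$ has a fixed action set and an unknown vector $\theta_i$, at distance $\zeta_{i,k}$ from the $k$th subspace. Nothing is assumed about these distances. In the \emph{shared} model, as in \cite{css}, all agents face the same bandit. In the \emph{personal} model, the vectors and action sets are arbitrary.

\medskip\noindent\textbf{Motivating Example:}
In the news recommendation example of \cite{css}, a subspace describes a political leaning, and users with that leaning have different vectors within it. Several servers handling one user form the shared model. A community of users, each with a recommender of their own, forms the personal model. In both cases the subspaces were fitted to past users, so a new user matches them only approximately, and some users do not match them at all.

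\medskip
Our \textbf{main contributions} are the following.

\medskip\noindent\textbf{1. Collaboration with free robustness:}
In the shared model, on any connected gossip graph, our algorithm \name\ gives every agent regret
\[
\widetilde O\Big(m\sqrt{\lceil K/N\rceil T}+\min\{\zeta T,\ d\sqrt T\}\Big),\qquad \zeta=\min_k\zeta_{i,k},
\]
plus a term linear in the spreading time (Theorem~\ref{thm:shared}). This answers the question of \cite{css} for fixed action sets and polylogarithmically many rounds of gossip. The subspaces need not be separated, and the action set need not contain their basis vectors. To our knowledge, the bound is new even for $N=K=1$.

\medskip\noindent\textbf{2. An oracle inequality for personal vectors:}
In the personal model, agents who only nominate subspace indices and count the nominations attain average regret
\[
\widetilde O\Big(m\sqrt{\lceil K/N\rceil T}+\min_k\frac1N\sum_{i=1}^N\min\{\zeta_{i,k}T,\ d\sqrt T\}\Big)
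\]
(Theorem~\ref{thm:personal}). Thus the search can be divided even among agents who want different actions. No diversity of the vectors is required.

\medskip\noindent\textbf{3. Lower bounds:}
The misspecification term is optimal in both models, provided in the shared model that an agent receives at most $d/1000$ bits. For $K\le N$ the whole oracle inequality is optimal up to logarithmic factors (Theorem~\ref{thm:lower}). For adaptively chosen action sets, the rate $d^2\sqrt T/m$ of generic model selection cannot be improved (Theorem~\ref{thm:adaptive}). Hence no method that is valid for such action sets can give our bounds.

\medskip\noindent\textbf{Related Work:}
Recommending indices by gossip was developed for unstructured bandits in \cite{social,gosine} and carried over to subspaces in \cite{css}, from which we take the model and the sticky sets. Later work treats groups of agents with different unstructured bandits \cite{hetero} and sparse vectors \cite{lasso}. Distributed linear bandits without side information are studied in \cite{wang,salgia,amani}. In particular, \cite{amani} shows that order $d$ bits per agent are needed for any speedup in a contextual model, and Theorem~\ref{thm:lower}(a) is a statement of the same kind.

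In multi-task bandits, personal vectors share an unknown subspace and all data are pooled. Hu et al.\ \cite{hu} obtain per-task regret $\widetilde O(\sqrt{dmT}+d\sqrt{mT/N}+\sqrt d\,\zeta T)$, given a bound $\zeta$ on a possibly nonlinear error. Bounds with leading term $m\sqrt T$ are known for ellipsoidal action sets \cite{yang,duong}.

For a single agent and a single subspace, algorithms for misspecified bandits give $\widetilde O(m\sqrt T+\sqrt m\,\zeta T)$ without knowing $\zeta$ \cite{lsw,foster20}, but this bound is linear in $T$. Ghosh et al.\ \cite{ghosh} test for linearity and switch algorithms, assuming that any deviation is large and not sparse. Regret balancing \cite{balancing,dynamic} gives the quadratic dependence on $d$ mentioned above. The lower bound of Zhu and Nowak \cite{zhu} says that the product of the regrets in the small and the large model is at least of order $dT$, which leaves room for the pair $(m\sqrt T,d\sqrt T)$.

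The closest positive result is due to Cutkosky et al.\ \cite{hints}. On the unit ball, they exploit a hint about the optimal action while keeping regret $\widetilde O(d\sqrt T)$, using the fact that a norm is cheaper to estimate than a vector. A related idea appears in \cite{foster19} for well-conditioned random contexts. We use the same principle for arbitrary action sets and unions of subspaces. Fitting a model and then estimating its loss on fresh data is the classical route to adaptive confidence sets \cite{baraud,robins}. Our first check uses Levin's multi-scale sampling from property testing \cite{goldreich}, our designs are volumetric spanners \cite{hazan,bhaskara}, and our subspace learner is a version of the anisotropically regularized LinUCB of \cite{valko,jun}. The new ingredients are a sequence of checks in which each failure pays for the next check, and a voting scheme for agents with different vectors.

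\section{Problem Setup}
The agents know $d\times m$ matrices $U_1,\dots,U_K$ with orthonormal columns, and we write $P_k=U_kU_k^T$. All vector norms are Euclidean. Agent $i\in[N]$ has a nonempty compact action set $\mathcal A_i$ inside the unit ball, which does not change over time, and an unknown vector $\theta_i$ with $\|\theta_i\|\le1$. Playing $a$ returns an independent draw from a distribution that depends only on $(i,a)$, has mean $\ip{\theta_i}{a}$, and is $1$-sub-Gaussian about its mean. The misspecification of subspace $k$ for agent $i$ is
\[
\zeta_{i,k}=\|\theta_i-P_k\theta_i\|.
\]
In the shared model, the action sets, vectors and reward distributions do not depend on $i$, and we put $\zeta=\min_k\zeta_{i,k}$. Throughout,
\[
\kappa=\lceil K/N\rceil,\qquad L=\lceil10\log(10dKNT)\rceil .
\]
The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $L$.

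\medskip\noindent\textbf{Collaboration among Agents:}
In the shared model we use the pull mechanism of \cite{css}. After a time step, agent $i$ may request one message of at most $\log_2K+1$ bits from an agent drawn from row $i$ of an irreducible stochastic matrix $G$. Let $\tau_G$ be the least number of steps in which a rumor, started at any agent and spread by such pulls, reaches everyone with probability at least $1-e^{-L}$. In the personal model the graph is complete and an agent may choose whom to contact.

\medskip\noindent\textbf{Decentralized Algorithm:}
An agent acts on its own observations, its private randomness and the messages it has received. It knows $d$, $N$, $T$, the subspaces and, in the shared model, $\tau_G$. It knows nothing about the $\zeta_{i,k}$.

\medskip\noindent\textbf{Performance Metric:}
Let $\mu_i^*=\max_{a\in\mathcal A_i}\ip{\theta_i}{a}$. The regret of agent $i$ is $R_T^{(i)}=\sum_{t\le T}(\mu_i^*-\ip{\theta_i}{a_t^{(i)}})$. The \emph{value} of a distribution over actions is its mean reward, and its \emph{gap} is $\mu_i^*$ minus its value. Gaps lie in $[0,2]$.

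\section{\name\ Algorithm}
\textbf{Key Ideas and Intuition:}
Each agent keeps an \emph{incumbent}, a distribution over actions that it plays whenever it is not exploring. Two routines improve the incumbent. A private routine, \textsc{Solo}, brings its gap down to about $d/\sqrt T$ however wrong the list is. A collaborative routine, \textsc{Search}, brings the gap down to about $\zeta+m\sqrt{\kappa/T}$.

The main difficulty is to make \textsc{Solo} cheap when the list is good. Estimating all rewards to accuracy $\alpha$ takes about $d^2/\alpha^2$ plays in general. Instead, \textsc{Solo} fits the list to about $md/\alpha^2$ plays and checks the fit with about $d/\alpha^2$ more. If that check fails, it runs a more tolerant one with about $d^{3/2}/\alpha^2$ plays, and only after a second failure does it pay the full price. Each failure proves that $\zeta$ is large enough for the next step to be charged to the term $\zeta T$.

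\subsection{Description}
For $j\ge0$, set
\[
\epsilon_j=2^{-j},\qquad H_j=m^2\kappa\,4^j,\qquad u_j=d/\sqrt{H_j},\qquad \ell_j=C_0L^5H_j ,
\]
where $C_0$ is a large universal integer. Phase $j\ge1$ lasts $\ell_j$ time steps, not counting the floods defined below. Its \emph{scales} are $\delta\in\{2^{-1},\dots,2^{-j}\}$. Every operation receives a time slot equal to its worst-case duration, so the agents stay synchronized. The appendix shows that the slots fit in the phase. We drop the index $i$ when describing a single agent.

\medskip\noindent\textbf{Certified Estimation:}
The routine $\textsc{Estimate}(A,\alpha)$ takes a compact set $A\subseteq\mathcal A$ and an accuracy $\alpha\le1$. Let $q=2d$ and $\gamma=\alpha/(10\sqrt L)$. Choose $x_1,\dots,x_q\in A$, with repetitions allowed, to maximize the determinant of $\sum_lx_lx_l^T$ on $\mathrm{span}(A)$. Let $X$ be the $q\times d$ matrix with these rows, let $X^\dagger$ be its pseudoinverse, and put
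\[
y=X\theta,\qquad Q_1=I,\qquad Q_2=(I+XX^T)^{-1/2}.
\]
An \emph{$r$-sample} is the estimate of $y$ obtained by averaging $\lceil r\rceil$ fresh plays of each $x_l$.
\begin{enumerate}[leftmargin=*]
\item \emph{Fit.} Take a $(32mL/\gamma^2)$-sample $\widehat y$. For $\nu=1,2$, let $z_\nu$ minimize $\|Q_\nu(\widehat y-z)\|$ over $z\in\bigcup_k\mathrm{range}(XU_k)$.
\item \emph{First check.} For each $s=0,\dots,\lceil\log_2q\rceil$, let $t_s=\gamma\sqrt{2^s/q}$ and draw $8L2^s$ independent uniform indices from $[q]$. For each draw $l$, estimate $(y-z_1)_l$ from $\lceil2L/t_s^2\rceil$ fresh plays. Count the draws whose estimate exceeds $9t_s$ in absolute value. If the count is below $4L$ for every $s$, return $X^\dagger z_1$.
\item \emph{Second check.} Take two $(4L\sqrt q/\gamma^2)$-samples $y',y''$. If $\ip{Q_2(y'-z_2)}{Q_2(y''-z_2)}\le7\gamma^2$, return $X^\dagger z_2$.
\item \emph{Fallback.} Take a $(4Lq/\alpha^2)$-sample $z_3$ and return $X^\dagger z_3$.
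\end{enumerate}

\noindent\textbf{The Private Routine:}
\textsc{Solo} does nothing if $u_j>1/2$. Otherwise it starts with $A=\mathcal A$. For $\alpha=2^{-1},2^{-2},\dots$, as long as $\alpha\ge u_j$, it computes $\widehat\theta=\textsc{Estimate}(A,\alpha)$ and deletes from $A$ every $a$ with $\ip{\widehat\theta}{a}<\max_{a'\in A}\ip{\widehat\theta}{a'}-2\alpha$. It then plays one surviving action and the incumbent $\lceil6L/u_j^2\rceil$ times each. The action becomes the incumbent if its empirical mean is higher by more than $u_j$.

\medskip\noindent\textbf{Trials:}
A \emph{trial} of subspace $k$ at scale $\delta$ runs a fresh copy of LinUCB for at most $n=n_\delta=(16mL/\delta)^2$ steps, with features
\[
\phi(a)=\big(U_k^Ta,\ \sqrt{mL/n}\;a\big)\in\R^{m+d}.
\]
At step $s$ the learner plays a maximizer $a_s\in\mathcal A$ of $\ip{\widehat\vartheta_{s-1}}{\phi(a)}+4\sqrt{mL}\,\|\phi(a)\|_{V_{s-1}^{-1}}$ and receives $r_s$. Here $V_s=I+\sum_{t\le s}\phi(a_t)\phi(a_t)^T$ and $\widehat\vartheta_s=V_s^{-1}\sum_{t\le s}r_t\phi(a_t)$.

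Each reward is compared with a \emph{reference} $r_s'$, which is either a given number or the reward from one fresh play of the incumbent. Let $Z_s=\sum_{t\le s}(r_t-r_t')$. The trial is aborted as soon as $Z_s<-2n\delta$. It \emph{succeeds} if it is not aborted and $Z_n\ge2n\delta$. Its \emph{challenger} is then the uniform distribution over $a_1,\dots,a_n$.

\medskip\noindent\textbf{Search by Gossip (shared model):}
The list is split into sticky sets of size at most $\kappa$, one per agent. In a \emph{flood}, each agent starts with a symbol and, for $\tau_G$ steps, pulls a neighbor's symbol and keeps the smaller of the two.

First the agents agree on a level $v$. Each plays its incumbent $4L/\epsilon_j^2$ times, clips the empirical mean to $[-1,1]$ and rounds it down to a multiple of $\epsilon_j$. They find the smallest of these numbers by bisection, using $j+2$ one-bit floods, and subtract $\epsilon_j$ to obtain $v$.

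They then go through the scales in decreasing order and hold four rounds at each scale $\delta$. In a round, every agent runs $8L$ trials of each of its sticky subspaces with reference $v$. It nominates a subspace that succeeded in at least half of its trials, if it has one. A flood selects the smallest nominated index. If there is one, every agent runs $8L$ trials of it with reference $v$ and adopts a successful challenger, if any, as its incumbent. In that case $v$ is then increased by $\delta$.

\medskip\noindent\textbf{Search by Vote (personal model):}
The agents perform $1024L$ \emph{sweeps}, each consisting of one \emph{election} per scale. All trials in a sweep use as reference the incumbent held at the start of that sweep.

In the election at scale $\delta$, each agent runs trials of independent uniformly random subspaces. It stops at the first success or after
\[
h=\lceil100LK\delta/(N\epsilon_j)\rceil
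\]
trials, and nominates the successful subspace if there is one. The most frequently nominated index wins, with ties going to the smaller index, and every agent runs one more trial of the winner. At the end of the sweep, each agent that had a success adopts a challenger from the largest scale at which it had one.

\begin{algorithm}[t]
\caption{\name\ (at Agent $i$)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} subspaces $U_1,\dots,U_K$ and horizon $T$.
\STATE \textbf{Initialization:} the incumbent is an arbitrary action.
\FOR{phase $j=1,2,\dots$}
\STATE Run \textsc{Solo} with accuracy $u_j$.
\STATE Run \textsc{Search}, by gossip or by vote, with accuracy $\epsilon_j$.
\STATE In every unused time step, and while communicating, play a draw from the incumbent.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Remarks:}

1. \textbf{Counting votes.} No server is needed. The agents sort the nominations with Batcher's network \cite{batcher}, find the length of each run of equal nominations by pointer doubling, and compute and broadcast the maximum along a binary tree. This takes $O(L^2)$ time steps and $O(L^2)$ messages of $O(L)$ bits per agent.

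2. \textbf{Computation.} Our results concern regret and communication. We make no claim about running time.

\section{Main Result}
\begin{theorem}[Shared vector]\label{thm:shared}
In the shared model, \name\ with search by gossip makes $O(L^2\tau_G)$ pulls per agent, and every agent $i$ satisfies
\[
\E[R_T^{(i)}]\lesssim\underbrace{L^{5/2}m\sqrt{\kappa T}}_{\text{Learning and search}}+\underbrace{\min\{\zeta T,\ L^{5/2}d\sqrt T\}}_{\text{Misspecification}}+\underbrace{L^2\tau_G}_{\text{Gossip}} .
\]
\end{theorem}

\begin{theorem}[Personal vectors]\label{thm:personal}
In the personal model, \name\ with search by vote has each agent send and receive $O(L^6)$ bits, and
\[
\frac1N\sum_{i=1}^N\E[R_T^{(i)}]\lesssim L^{7/2}m\sqrt{\kappa T}+\min_{k\in[K]}\frac1N\sum_{i=1}^N\min\{\zeta_{i,k}T,\ L^{5/2}d\sqrt T\}.
\]
Moreover, every agent satisfies $\E[R_T^{(i)}]\lesssim L^{5/2}(m\sqrt\kappa+d)\sqrt T$.
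\end{theorem}

\noindent\textbf{Remarks:}

1. \textbf{Exact subspaces.} For $\zeta=0$, the bound of \cite{css} is $\widetilde O(\kappa m\sqrt T)$ plus a constant that diverges as the subspaces approach one another. Theorem~\ref{thm:shared} has $\sqrt\kappa$ in place of $\kappa$ and no such constant. On the other hand, \cite{css} allows time-varying action sets and uses only $O(\log T)$ pulls.

2. \textbf{Dependence on the error.} The coefficient of $\zeta T$ is a universal constant, with no factor of $m$, $d$ or $L$.

3. \textbf{Outliers.} Suppose that $K\le N$, that a fraction $m/d$ of the agents have arbitrary vectors, and that the others share a subspace. The average regret is then still $\widetilde O(m\sqrt T)$.

4. \textbf{Very long lists.} If $m\sqrt\kappa>d$, which the agents know in advance, they can ignore the list and run LinUCB in $\R^d$.

\subsection{Impact of Network Structure on Regret}
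By Markov's inequality and restarting, $\tau_G$ is at most $O(L)$ times the expected spreading time from the worst source. The network therefore enters Theorem~\ref{thm:shared} additively and through a first moment, whereas the bound of \cite{css} involves an exponential moment. For uniform pulls on a regular graph of conductance $\Phi$, the spreading time is $O(\Phi^{-1}\log N)$ with high probability \cite{giakkoupis}, so the gossip term is $\widetilde O(1/\Phi)$.

\subsection{Proof Sketch}
Complete proofs are in Appendices~\ref{app:common} and~\ref{app:upper}.

Every action in $A$ is a combination of the rows of $X$ whose coefficient vector has norm at most one. Consequently a fit is accurate on all of $A$ once its residual is small in either of the norms $\|Q_1\cdot\|$ and $\|Q_2\cdot\|$. The first norm is a sum over coordinates, so it can be checked cheaply by sampling coordinates. However, an error $\zeta$ can inflate it to $\sqrt q\,\zeta$, so a failed first check proves only that $\zeta\gtrsim\gamma/\sqrt d$. This is exactly enough to pay for the second check, because it gives
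\[
d^{3/2}/\gamma^2\lesssim(d^2/\gamma^2)(\zeta/\gamma).
\]
The second norm is inflated by at most $\zeta$. A second failure therefore proves that $\zeta\gtrsim\gamma$, which pays for the fallback in the same way. Each play has gap $O(\alpha)$, and $\alpha$ is at least about $d/\sqrt T$. Up to logarithmic factors, the regret of \textsc{Solo} is thus $md/\alpha+\min\{\zeta d^2/\alpha^2,d^2/\alpha\}\le m\sqrt T+\min\{\zeta T,d\sqrt T\}$.

The abort rule limits the excess regret of a trial at scale $\delta$ to $\widetilde O(m^2/\delta)$, whichever subspace is tried. In the personal model, the agents whose gap is about $\delta$ matter only if they form a fraction $\epsilon_j/\delta$ of the population. Reaching so rare a group takes about $\delta/\epsilon_j$ trials per subspace, so $\delta$ cancels from the cost. The winner of an election need not be the best subspace. It does, however, tend to help a comparable number of agents, and this makes the excess average gap contract geometrically.

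\section{Limits and Benefit of Collaboration}
The two theorems of this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let the noise be standard Gaussian. In (a) and (b), the subspaces are arbitrary, the action set is the unit ball, and the algorithm may depend on the stated bounds on the misspecification.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In the shared model, suppose that an agent receives at most $B$ bits, in messages whose times and lengths are determined by its own history. If $B\le d/1000$, then for every $\zeta_0\in[0,1]$ there is an instance with $\zeta\le\zeta_0$ on which its expected regret is at least $\frac1{40}\min\{\zeta_0T,d\sqrt T\}$. If $B\le m/1000$, there is an instance with $\zeta=0$ on which it is at least $\frac1{40}\min\{T,m\sqrt T\}$.
\item In the personal model with unlimited communication, for all $\zeta_1,\dots,\zeta_N\in[0,1]$ there is an instance with $\zeta_{i,1}\le\zeta_i$ for every $i$ and
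\[
\frac1N\sum_i\E[R_T^{(i)}]\ge\frac1{80}\Big(\min\{T,m\sqrt T\}+\frac1N\sum_i\min\{\zeta_iT,d\sqrt T\}\Big).
\]
\item Suppose that the subspaces are mutually orthogonal, that $mK\ge2$, and that the action set consists of their basis vectors. In the shared model with unlimited communication, there is an instance with $\zeta=0$ and average expected regret at least $\frac18\min\{T,\sqrt{mKT/N}\}$.
\end{enumerate}
\end{theorem}

Together with the trivial bound $2T$, Theorem~\ref{thm:personal} is therefore optimal up to logarithmic factors for \emph{every} list with $K\le N$. For $K>N$, it is within an additional factor $\sqrt m$ of optimal on orthogonal lists.

\begin{theorem}\label{thm:adaptive}
Let $N=K=1$ and $d\ge m+2$, and allow the action set at each time to depend on the past actions and rewards. For any algorithm, let $R_0$ be its worst expected regret over instances with $\zeta=0$, and let $R_1$ be its worst expected regret over all instances. Then
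\[
R_1\ge10^{-5}\min\{T,\ (d-m)^2T/R_0\}.
\]
\end{theorem}

We finish with the high-dimensional regime considered in \cite{css}.

\begin{corollary}
Consider the shared model on the complete graph with $K=N=d/m\ge2$ and $T\ge d$. Every agent running \name\ has regret $\widetilde O(m\sqrt T+\min\{\zeta T,d\sqrt T\})$. If the subspaces are orthogonal, any agent that does not communicate has regret at least $\sqrt{dT}/8$ on some instance with $\zeta=0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:shared} with $\kappa=1$ and $\tau_G=\widetilde O(1)$, and Theorem~\ref{thm:lower}(c) with one agent.
\end{proof}

For constant $m$, collaboration thus improves on the worst case of every non-communicating algorithm as long as $\zeta$ is well below $\sqrt{d/T}$. For larger errors it costs only logarithmic factors.

\section{Conclusions and Open Problems}
With fixed action sets, agents can use an unreliable list of subspaces essentially as well as if they knew its error, and they can divide the search even when their vectors differ. Several questions remain. For $K>N$ our bounds on the search cost differ by a factor $\sqrt m$. Action sets that vary in time but are chosen in advance lie between Theorems~\ref{thm:shared} and~\ref{thm:adaptive}, and we do not know whether robustness is free for them. Finally, counting votes uses addressed messages, and it is open whether Theorem~\ref{thm:personal} holds under random gossip.

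\appendix
\section{Analysis of the Subroutines}\label{app:common}
\subsection{Definitions and Notations}
If $T\le\ell_1$, then $R_T^{(i)}\le2T\le2\sqrt{\ell_1T}\lesssim L^{5/2}m\sqrt{\kappa T}$, so the regret bounds of both theorems hold. Assume from now on that $T>\ell_1$, and let $J$ be the least index with $\ell_1+\dots+\ell_J\ge T$. Then
\begin{equation}\label{eq:J}
\ell_J<4T,\qquad\sum_{j\le J}\ell_j<5T,\qquad J\le L,\qquad\epsilon_J\ge1/(2\sqrt T).
\end{equation}
Every scale $\delta\ge\epsilon_J$ has $n_\delta\le\ell_J$, and hence $\log(1+n_\delta)\le L$.

We charge each play of an incumbent the gap of that incumbent, which does not change the expected regret. We also let the algorithm run to the end of phase $J$, which can only increase the regret.

A statement holds \emph{w.h.p.} if, given the past, it fails with probability at most $2e^{-L}$. Each subroutine call uses at least one time step and involves $O(K)$ such statements per step. So $O(KNT)$ of them are made during the whole run, including one for each flood. Let $\mathcal E$ be the event that they all hold, and let $p_0=\Prob(\mathcal E^c)$. Then $p_0\lesssim1/T$, so $\mathcal E^c$ contributes $O(1)$ to $\E[R_T^{(i)}]$.

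\subsection{Intermediate Results}
The first two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:quad}
Let $\eta$ have independent centered coordinates that are sub-Gaussian with variance proxy $1/r$, and let $0\preceq M\preceq I$. Then
\[
\E e^{r\eta^TM\eta/4}\le\det(I-M/2)^{-1/2}\le e^{\mathrm{tr}(M)/2}.
\]
In particular, $r\,\eta^TM\eta\le2\,\mathrm{tr}(M)+4L$ w.h.p.
\end{lemma}
\begin{proof}
For an independent standard Gaussian vector $g$,
\[
\E e^{r\eta^TM\eta/4}=\E e^{\sqrt{r/2}\,\eta^TM^{1/2}g}\le\E e^{g^TMg/4}=\det(I-M/2)^{-1/2}.
\]
Now use $-\log(1-x/2)\le x$ on $[0,1]$ and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:span}
For $a\in A$, the vector $c_a=(X^\dagger)^Ta$ satisfies $X^Tc_a=a$, $\|c_a\|\le1$ and $\|Q_2^{-1}c_a\|\le\sqrt2$. For every $\xi\in\R^d$, $\|Q_1X\xi\|\le\sqrt q\,\|\xi\|$ and $\|Q_2X\xi\|\le\|\xi\|$.
\end{lemma}
\begin{proof}
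The case $A=\{0\}$ is trivial. Otherwise work in $\mathrm{span}(A)$, where $V=X^TX$ is invertible. This gives $X^Tc_a=a$. The numbers $x_l^TV^{-1}x_l$ sum to at most $d$, so some row $x$ has $\lambda=x^TV^{-1}x\le1/2$. Replacing that row by $a$ multiplies the determinant by
\[
(1-\lambda)(1+a^TV^{-1}a)+(a^TV^{-1}x)^2 .
\]
By maximality this factor is at most $1$, so $\|c_a\|^2=a^TV^{-1}a\le1$. Next, $\|Q_2^{-1}c_a\|^2=\|c_a\|^2+\|a\|^2\le2$. The last two claims hold because the rows of $X$ have norm at most $1$ and $X^T(I+XX^T)^{-1}X\preceq I$.
\end{proof}

The next proposition is the core of the robustness argument. In it and in Proposition~\ref{prop:solo}, $\zeta=\min_k\zeta_{i,k}$ for the agent in question.

\begin{prop}\label{prop:est}
$\textsc{Estimate}(A,\alpha)$ always makes $O(L^4d^2/\alpha^2)$ plays. On $\mathcal E$, its output satisfies $|\ip{\widehat\theta-\theta}{a}|\le\alpha$ for all $a\in A$, and its number of plays is
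\[
O\Big(\frac{L^4d}{\alpha^2}\big(m+d\min\{1,\zeta/\alpha\}\big)\Big).
\]
\end{prop}
\begin{proof}
\emph{The fit.} Let $k$ attain $\zeta$, and put $z^*=XP_k\theta$ and $\eta=\widehat y-y$. Fix $\nu\in\{1,2\}$, and write $Q=Q_\nu$ and $b=Q(z_\nu-z^*)$. Expanding $\|Q(\widehat y-z_\nu)\|^2\le\|Q(\widehat y-z^*)\|^2$ gives
\[
\|b\|^2\le2\ip{b}{Q(y-z^*)}+2\ip{b}{Q\eta}.
\]
Let $\Pi_{k'}$ be the orthogonal projection onto $\mathrm{range}(QX[U_k\ U_{k'}])$, which has dimension at most $2m$. The vector $b$ lies in one of these $K$ ranges. By Lemma~\ref{lem:quad} with $M=Q\Pi_{k'}Q$, for each $k'$ w.h.p.
\[
\|\Pi_{k'}Q\eta\|^2\le(4m+4L)\frac{\gamma^2}{32mL}\le\frac{\gamma^2}4 .
\]
Hence $\|b\|\le2\|Q(y-z^*)\|+\gamma$. Since $y-z^*=X(\theta-P_k\theta)$, the triangle inequality and Lemma~\ref{lem:span} give
\begin{equation}\label{eq:fit}
\|y-z_1\|\le3\sqrt q\,\zeta+\gamma,\qquad\|Q_2(y-z_2)\|\le3\zeta+\gamma .
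\end{equation}

\emph{The first check.} Let $w=y-z_1$ and $s^*=\lceil\log_2q\rceil$. Each estimate at level $s$ has error at most $t_s$ w.h.p. Thus every draw with $|w_l|>10t_s$ is counted, and every counted draw has $|w_l|>8t_s$.

Suppose that $\|w\|\le2\gamma$. The fraction of coordinates with $|w_l|>8t_s$ is then at most $4\gamma^2/(64qt_s^2)=2^{-s}/16$. The expected number of draws that hit them is at most $L/2$, so by a Chernoff bound fewer than $4L$ do, w.h.p. The check therefore passes.

Conversely, if a fraction at least $2^{-s}$ of the coordinates have $|w_l|>10t_s$, the expected number of draws that hit them is at least $8L$, and at least $4L$ do, w.h.p. So if the check passes, then for every $s$ fewer than $q2^{-s}$ coordinates exceed $10t_s$ in absolute value. In particular, none exceeds $10t_{s^*}$. Grouping the coordinates by size gives
\[
\|w\|^2\le100qt_0^2+\sum_{s<s^*}q2^{-s}\cdot100t_{s+1}^2=100\gamma^2(1+2s^*)\le100\gamma^2L=\alpha^2 .
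\]

\emph{The second check.} Let $w=Q_2(y-z_2)$ and $r=4L\sqrt q/\gamma^2$, and let $\eta',\eta''$ be the errors of the two samples. The statistic equals
\[
\|w\|^2+\ip{Q_2w}{\eta'+\eta''}+\ip{Q_2^2\eta'}{\eta''}.
\]
W.h.p.\ the second term is at most $\|w\|\sqrt{4L/r}\le\gamma\|w\|$ in absolute value. By Lemma~\ref{lem:quad}, $\|\eta'\|^2\le(2q+4L)/r\le4qL/r$ w.h.p. Given $\eta'$, the third term is w.h.p.\ at most $\|\eta'\|\sqrt{2L/r}\le\sqrt{8q}\,L/r\le\gamma^2$ in absolute value. Hence the check passes if $\|w\|\le2\gamma$. If it passes, then $\|w\|^2-\gamma\|w\|-\gamma^2\le7\gamma^2$, so $\|w\|\le4\gamma$.

\emph{Accuracy.} If the output is $\widehat\theta=X^\dagger z$, then $\ip{\widehat\theta-\theta}{a}=\ip{z-y}{c_a}$. We bound its absolute value by Lemma~\ref{lem:span}. For $z=z_1$ it is at most $\|y-z_1\|\le\alpha$. For $z=z_2$ it is at most $\sqrt2\,\|Q_2(y-z_2)\|\le4\sqrt2\,\gamma\le\alpha$. For $z=z_3$, Lemma~\ref{lem:quad} gives $\|y-z_3\|\le\alpha$ w.h.p.

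\emph{Number of plays.} The fit uses $O(Lmd/\gamma^2)$ plays. Each of the at most $L$ levels of the first check uses $O(L^2d/\gamma^2)$. Together these are $O(L^4md/\alpha^2)$.

The second check uses $O(Ld^{3/2}/\gamma^2)$ plays. On $\mathcal E$ it is reached only if $\|y-z_1\|>2\gamma$, which by \eqref{eq:fit} implies $q^{-1/2}\le\min\{1,3\zeta/\gamma\}$. The fallback uses $O(Ld^2/\gamma^2)$ plays. On $\mathcal E$ it is reached only if $\|Q_2(y-z_2)\|>2\gamma$, which implies $3\zeta/\gamma>1$. On $\mathcal E$, these two steps therefore use
\[
O\big(Ld^2\gamma^{-2}\min\{1,\zeta/\gamma\}\big)=O\big(L^{5/2}d^2\alpha^{-2}\min\{1,\zeta/\alpha\}\big)
\]
plays. The unconditional bound follows by adding the costs of all four steps and using $m\le d$.
\end{proof}

\begin{prop}\label{prop:solo}
In phase $j$, \textsc{Solo} always takes $O(L^4H_j)$ steps. On $\mathcal E$, it does not increase the gap of the incumbent, and it leaves this gap at most $10u_j$. On $\mathcal E$, its regret apart from plays of the incumbent is $O(W_j(\zeta))$, where
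\[
W_j(\zeta)=L^4\big(m\sqrt{H_j}+\min\{\zeta H_j,\ d\sqrt{H_j}\}\big).
\]
\end{prop}
\begin{proof}
The case $u_j>1/2$ is trivial. Otherwise, the duration follows from Proposition~\ref{prop:est} and $d^2/u_j^2=H_j$. On $\mathcal E$ an optimal action is never deleted, and the actions that survive accuracy $\alpha$ have gap at most $4\alpha$. So the actions played at accuracy $\alpha$ have gap at most $8\alpha$. By Proposition~\ref{prop:est}, the regret at that accuracy is
\[
O\big(L^4(md/\alpha+\min\{\zeta d^2/\alpha^2,\ d^2/\alpha\})\big).
\]
The sum over dyadic $\alpha\ge u_j$ is $O(W_j(\zeta))$.

The last accuracy is below $2u_j$, so the surviving action has gap at most $8u_j$. Playing it in the comparison costs $O(L/u_j)=O(W_j(\zeta))$. A reward of the incumbent is sub-Gaussian with variance proxy $2$, by Hoeffding's lemma for the random choice of action. Hence the difference of the two empirical means has error at most $u_j$ w.h.p. A replacement is therefore an improvement. If there is no replacement, the incumbent has gap at most $8u_j+2u_j$.
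\end{proof}

\begin{prop}\label{prop:trial}
Consider a trial of subspace $k$ by agent $i$ at scale $\delta$, whose reference has mean $v\le\mu_i^*$. Let $\Gamma=\mu_i^*-v$. The following statements hold w.h.p.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the trial succeeds, its challenger has value at least $v+\delta$.
\item The regret of the trial is at most $\Gamma$ times its duration, plus an \emph{excess} of $4n_\delta\delta$.
\item If $\Gamma\ge4\delta$ and $\zeta_{i,k}\le\delta/16$, the trial succeeds.
\end{enumerate}
\end{prop}
\begin{proof}
Write $n=n_\delta$, and imagine that the trial is continued for $n$ steps even if it is aborted. Let $\bar Z_s=\sum_{t\le s}(\ip{\theta_i}{a_t}-v)$. Then $Z_s-\bar Z_s$ is a martingale whose increments have variance proxy $3$. By the maximal Azuma--Hoeffding inequality, $\max_{s\le n}|Z_s-\bar Z_s|\le n\delta$ except with probability $2e^{-n\delta^2/6}\le e^{-L}$.

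On this event, success gives $\bar Z_n\ge n\delta$, which is (i). If $s$ is the last step of the trial, then $Z_{s-1}\ge-2n\delta$, so $\bar Z_s\ge-3n\delta-2\ge-4n\delta$. The regret equals $\Gamma$ times the duration minus $\bar Z_s$, which gives (ii).

For (iii), observe that $\ip{\theta_i}{a}=\ip{\vartheta}{\phi(a)}$ for
\[
\vartheta=\big(U_k^T\theta_i,\ \sqrt{n/(mL)}\,(\theta_i-P_k\theta_i)\big).
\]
Since $\zeta_{i,k}\le\delta/16=mL/\sqrt n$, we have $\|\vartheta\|^2\le1+mL\le2mL$. The determinant of $V_n$ is at most the product of the determinants of its two diagonal blocks, so $\log\det V_n\le m\log(1+n)+mL\le2mL$.

We use two facts from \cite{oful}. First, with probability at least $1-e^{-L}$, for all $s$,
\[
\|\widehat\vartheta_s-\vartheta\|_{V_s}\le\|\vartheta\|+\sqrt{\log\det V_s+2L}.
\]
For $s\le n$ the right side is at most $4\sqrt{mL}$. Second, $\sum_{s\le n}\min\{1,\|\phi(a_s)\|^2_{V_{s-1}^{-1}}\}\le2\log\det V_n$.

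By optimism, and since gaps are at most $2$, the gap of $a_s$ is at most $8\sqrt{mL}\min\{1,\|\phi(a_s)\|_{V_{s-1}^{-1}}\}$. By Cauchy--Schwarz, the $n$ gaps sum to at most $8\sqrt{mL}\sqrt{4nmL}=n\delta$. Gaps are nonnegative, so $\bar Z_s\ge4\delta s-n\delta$ for every $s\le n$. Hence $Z_s\ge-2n\delta$ throughout, and $Z_n\ge2n\delta$.
\end{proof}

Finally, put $f_j(\zeta)=\min\{128\zeta,10u_j\}$. Summing geometric series and using $H_J\lesssim T/L^5$, which follows from \eqref{eq:J}, we obtain for every $\zeta\ge0$
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_{j=1}^J\ell_j\epsilon_{j-1}\lesssim L^{5/2}m\sqrt{\kappa T},\qquad
\sum_{j=1}^J\ell_jf_{j-1}(\zeta)\lesssim\min\{\zeta T,L^{5/2}d\sqrt T\},\\
\sum_{j=1}^JW_j(\zeta)\lesssim L^{3/2}m\sqrt T+\min\{\zeta T,L^{3/2}d\sqrt T\}.
\end{gathered}
\end{equation}

\section{Proofs of the Upper Bounds}\label{app:upper}
\subsection{Proof of Theorem \ref{thm:shared}}
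\emph{Resources.} Phase $j$ has $O(j)$ floods, so there are $O(L^2)$ in total. Each uses $\tau_G$ pulls per agent. A message is one of at most $K+1$ symbols, so it fits in $\log_2K+1$ bits. The floods add $O(L^2\tau_G)$ to the regret, and each delivers the minimum symbol to everyone w.h.p.

In phase $j$ an agent runs $O(L^2\kappa)$ trials. Each has duration $O(m^2L^2/\epsilon_j^2)$ and excess $O(m^2L^2/\epsilon_j)$. Hence \textsc{Search} takes $O(L^4H_j)$ steps outside floods, and the phase fits into $\ell_j$ steps when $C_0$ is large. The total excess in the phase is $O(\ell_j\epsilon_j)$.

\emph{The level.} Work on $\mathcal E$. Let $g_j$ be the largest gap of an incumbent at the end of phase $j$, with $g_0\le2$. We claim that
\begin{equation}\label{eq:gshared}
g_j\le f_j(\zeta)+4\epsilon_j .
\end{equation}
This is clear for $j=0$. In phase $j\ge1$, write $\Gamma=\mu^*-v$ for the current level $v$. Each empirical mean used to set $v$ has error at most $\epsilon_j$ w.h.p. So initially every incumbent has value at least $v$, and by Proposition~\ref{prop:solo},
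\begin{equation}\label{eq:Gamma}
\Gamma\le\min\{g_{j-1},10u_j\}+3\epsilon_j\le4 .
\end{equation}

In any round, the success probability $p_k$ of a trial of subspace $k$ is the same for all agents, because they face the same bandit and use the same reference. By Hoeffding's inequality, w.h.p.\ a subspace with $p_k<1/4$ succeeds in fewer than half of its $8L$ trials, and one with $p_k\ge3/4$ succeeds in at least half. A selected subspace therefore has $p_k\ge1/4$, and each agent w.h.p.\ obtains a success in its own $8L$ trials of it. By Proposition~\ref{prop:trial}(i), all incumbents still have value at least $v$ after $v$ is increased. Since $\Gamma$ never increases, \eqref{eq:Gamma} holds throughout the search.

\emph{Progress.} We show by induction that $\Gamma\le4\delta$ after every scale $\delta\ge16\zeta$. Such a scale starts with $\Gamma\le8\delta$, by \eqref{eq:Gamma} if $\delta=1/2$ and by the induction hypothesis otherwise. In any round with $\Gamma\ge4\delta$, Proposition~\ref{prop:trial}(iii) gives $p_k\ge3/4$ for the nearest subspace. Its owner therefore makes a nomination, and $\Gamma$ drops by $\delta$. Four rounds suffice.

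If $\zeta\le1/32$, the smallest such scale is at most $\max\{\epsilon_j,32\zeta\}$, so the phase ends with $\Gamma\le\max\{4\epsilon_j,128\zeta\}$. If $\zeta>1/32$, the same bound follows from $\Gamma\le4$. Together with \eqref{eq:Gamma}, this proves \eqref{eq:gshared}.

\emph{Regret.} Throughout phase $j$, both $\Gamma$ and the gaps of the incumbents are at most $g_{j-1}+3\epsilon_j$. By Propositions~\ref{prop:solo} and~\ref{prop:trial}(ii), the regret of an agent in the phase, outside floods, is at most
\[
\ell_j(g_{j-1}+3\epsilon_j)+O\big(W_j(\zeta)+\ell_j\epsilon_j\big).
\]
Substituting \eqref{eq:gshared} and summing with \eqref{eq:sums} proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:personal}}
Fix any $k^*\in[K]$ and write $\zeta_i=\zeta_{i,k^*}$. We first analyze one election at scale $\delta$ in phase $j$. Condition on the history at the start of its sweep, and let $p_{i,k}$ be the probability that a trial of subspace $k$ by agent $i$ succeeds in this election. Given this history, different trials use independent randomness. Let $S_\delta$ be the number of agents that have at least one success in the election.

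\begin{lemma}\label{lem:vote}
Let $\mathcal N$ be a set of agents, determined by that history, such that $p_{i,k^*}\ge1/2$ for all $i\in\mathcal N$. Then
\[
\E[S_\delta]\ge\frac1{64}\Big(|\mathcal N|-\frac{N\epsilon_j}\delta\Big).
\]
\end{lemma}
\begin{proof}
We may assume that $|\mathcal N|\ge N\epsilon_j/\delta$, and we show that $\E[S_\delta]\ge|\mathcal N|/64$. Let $\bar p_i=K^{-1}\sum_kp_{i,k}$. Agent $i$ makes no nomination with probability $(1-\bar p_i)^h$. It nominates $k$ with probability
\[
\pi_{i,k}=\frac{p_{i,k}}K\sum_{s=0}^{h-1}(1-\bar p_i)^s,\qquad\text{so}\qquad\frac hKp_{i,k}(1-\bar p_i)^h\le\pi_{i,k}\le\frac hKp_{i,k}.
\]
If at least half of the agents in $\mathcal N$ have $(1-\bar p_i)^h\le1/2$, their own successes already give $\E[S_\delta]\ge|\mathcal N|/4$.

Otherwise, let $Y_k$ be the number of nominations of $k$, which is a sum of independent indicators. Then
\[
\E[Y_{k^*}]\ge\frac{|\mathcal N|}2\cdot\frac h{4K}=:\Lambda,\qquad\text{and}\qquad\Lambda\ge12L
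\]
by the choice of $h$. Call $k$ \emph{weak} if $\sum_ip_{i,k}\le|\mathcal N|/32$. A weak $k$ has $\E[Y_k]\le\Lambda/4$. Chernoff bounds give $\Prob(Y_{k^*}\le\Lambda/2)\le e^{-\Lambda/8}$, and $\Prob(Y_k\ge\Lambda/2)\le e^{-\Lambda/12}$ for each weak $k$. So with probability at least $1-(K+1)e^{-L}\ge1/2$, there is a winner and it is not weak. The final trials are independent of the nominations, so in that case they produce at least $|\mathcal N|/32$ successes in expectation.
\end{proof}

\emph{Resources.} In an election an agent runs at most $h+1\lesssim L\kappa\delta/\epsilon_j$ trials. Their total duration is $O(L^3m^2\kappa/(\delta\epsilon_j))=O(L^3H_j)$, and this bound also covers the counting of votes. Their total excess is $O(L^3m^2\kappa/\epsilon_j)=O(L^3H_j\epsilon_j)$. A phase has at most $1024L^2$ elections. Hence it fits into $\ell_j$ steps when $C_0$ is large, and its total excess is $O(\ell_j\epsilon_j)$. There are $O(L^3)$ elections in all, each costing $O(L^3)$ bits per agent.

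\emph{Contraction.} Consider a sweep in phase $j$. Let $g_i$ and $g_i'$ be the gaps of agent $i$'s incumbent before and after it, and let bars denote averages over the agents. Put $\bar f_j=N^{-1}\sum_if_j(\zeta_i)$. For each scale $\delta$, define
\[
\mathcal N_\delta=\{i:\ 4\delta\le g_i<8\delta\ \text{ and }\ g_i>128\zeta_i\}.
\]
These agents have $\zeta_i\le\delta/16$. By Proposition~\ref{prop:trial}(iii), Lemma~\ref{lem:vote} applies to $\mathcal N_\delta$.

On $\mathcal E$, gaps never increase, by Propositions~\ref{prop:solo} and~\ref{prop:trial}(i), and so $g_i\le10u_j$. An agent that lies in no $\mathcal N_\delta$ then has $g_i<4\epsilon_j$ or $g_i\le f_j(\zeta_i)$. Therefore
\begin{equation}\label{eq:split}
\bar g\le\bar f_j+4\epsilon_j+\frac8N\sum_\delta\delta|\mathcal N_\delta|+2\cdot\mathbf 1_{\mathcal E^c}.
\end{equation}
On $\mathcal E$, the gap of an agent drops by at least its largest successful scale. The scales are dyadic, so this is at least half the sum of its successful scales. Hence
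\begin{equation}\label{eq:gain}
\bar g-\bar g'\ge\frac1{2N}\sum_\delta\delta S_\delta-3\cdot\mathbf 1_{\mathcal E^c}.
\end{equation}
Take expectations in \eqref{eq:gain}, apply Lemma~\ref{lem:vote} at each of the at most $L$ scales, and then use \eqref{eq:split}:
\[
\E\bar g-\E\bar g'\ge\frac1{128}\Big(\frac1N\,\E\sum_\delta\delta|\mathcal N_\delta|-L\epsilon_j\Big)-3p_0\ge\frac{\E\bar g-F}{1024},
\]
where $F=\bar f_j+12L\epsilon_j+3074p_0$. That is, $\E\bar g'-F\le(1-\frac1{1024})(\E\bar g-F)$.

Let $g_{i,j}$ be the gap of agent $i$'s incumbent at the end of phase $j$. After $1024L$ sweeps, the expected average gap is at most $F+2e^{-L}$. By \eqref{eq:J}, $p_0+e^{-L}\lesssim\epsilon_j$, so
\begin{equation}\label{eq:gpers}
\frac1N\sum_i\E[g_{i,j}]\le\bar f_j+O(L\epsilon_j).
\end{equation}
This also holds for the initial incumbents, with $j=0$.

\emph{Regret.} On $\mathcal E$, Propositions~\ref{prop:solo} and~\ref{prop:trial}(ii) bound the regret of agent $i$ in phase $j$ by
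\[
\ell_jg_{i,j-1}+O\big(W_j(\zeta_i)+\ell_j\epsilon_j\big).
\]
Average over $i$, take expectations, and apply \eqref{eq:gpers} and \eqref{eq:sums}. Since $k^*$ was arbitrary, this proves the first inequality. For the second, use instead that $g_{i,0}\le2\epsilon_0$ and, on $\mathcal E$, that $g_{i,j}\le10u_j$ for $j\ge1$, together with $\sum_{j\le J}\ell_ju_{j-1}\lesssim L^{5/2}d\sqrt T$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{Proof of Theorem \ref{thm:lower}}
\begin{lemma}\label{lem:bayes}
Let $\mathcal W$ be a subspace of dimension $D$, and let $0<\rho\le1$. There is a prior on $\{\theta\in\mathcal W:\|\theta\|\le\rho\}$ with the following property. Any agent that plays on the unit ball with standard Gaussian noise, and receives at most $B\le D/1000$ bits as in Theorem~\ref{thm:lower}(a), has Bayes regret at least $\frac1{40}\min\{\rho T,D\sqrt T\}$.
\end{lemma}
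\begin{proof}
Identify $\mathcal W$ with $\R^D$ and replace each action by its projection onto $\mathcal W$. Let $\sigma=\frac1{20}\min\{\rho/\sqrt D,\sqrt{D/T}\}$, and first take $\theta\sim N(0,\sigma^2I)$. Fix $t\le T$ and define
\[
\Sigma=\Big(\sigma^{-2}I+\sum_{s<t}a_sa_s^T\Big)^{-1},\qquad\bar\theta=\Sigma\sum_{s<t}r_sa_s .
\]

Suppose first that the received bits are replaced by a fixed string. The posterior of $\theta$ is then $N(\bar\theta,\Sigma)$, so $\E e^{\lambda\ip{\theta-\bar\theta}{a_t}}\le e^{\lambda^2\sigma^2/2}$ for every $\lambda$. By the symmetry of the posterior about $\bar\theta$,
\[
\E\big[e^{\|\theta\|^2/(4\sigma^2)}\,\big|\,\text{history}\big]\ge e^{\|\bar\theta\|^2/(4\sigma^2)}\det\Big(I-\frac\Sigma{2\sigma^2}\Big)^{-1/2}\ge e^{\|\bar\theta\|^2/(4\sigma^2)}\,2^{D/2}e^{-\sigma^2T/2}.
\]
The last step uses $I-\Sigma/(2\sigma^2)=\frac12\big(I+(I-\Sigma/\sigma^2)\big)$ and $\mathrm{tr}(I-\Sigma/\sigma^2)\le\sigma^2T$. The left side has mean $2^{D/2}$, so $\E e^{\|\bar\theta\|^2/(4\sigma^2)}\le e^{\sigma^2T/2}$.

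On every sample path, the actual run of the agent coincides with its run on one of $2^B$ fixed strings. Both exponential moments therefore grow by a factor of at most $2^B$. By Jensen's inequality,
\[
\E\ip{\theta-\bar\theta}{a_t}\le\sigma\sqrt{2B},\qquad\E\|\bar\theta\|^2\le4\sigma^2(B+\sigma^2T/2).
\]
Since $B\le D/1000$ and $\sigma^2T\le D/400$, these give $\E\ip{\theta}{a_t}\le0.15\,\sigma\sqrt D$. The optimal reward has mean $\E\|\theta\|\ge\E\|\theta\|_1/\sqrt D\ge0.79\,\sigma\sqrt D$.

The event $\{\|\theta\|>\rho\}$ contributes at most $2\E\|\theta\|^2/\rho\le0.1\,\sigma\sqrt D$ to the expected regret of a step. Its complement therefore contributes at least $\sigma\sqrt D/2$. Conditioning the prior on that complement proves the lemma.
\end{proof}

For (a), apply Lemma~\ref{lem:bayes} with $(\mathcal W,\rho)=(\R^d,\zeta_0)$ and with $(\mathcal W,\rho)=(\mathrm{span}(U_1),1)$. The case $\zeta_0=0$ of the first claim is trivial.

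For (b), draw the $\theta_i$ independently. For agent $i$, use whichever of the priors for $(\R^d,\zeta_i)$ and $(\mathrm{span}(U_1),1)$ gives the larger bound. The vectors and the noise of the other agents are independent of $\theta_i$, so agent $i$ could simulate all of them with private randomness. The lemma therefore applies with $B=0$. The larger of the two bounds is at least their mean, and averaging over $i$ gives (b).

For (c), we use the argument of \cite{auer}. Let $e_1,\dots,e_n$ be the $n=mK$ basis vectors, and put $\Delta=\frac12\min\{1,\sqrt{n/(NT)}\}$. Let $\Prob_l$ be the law of the joint history when $\theta=\Delta e_l$, and let $\Prob_0$ be its law when $\theta=0$. Let $F_l$ be the fraction of the $NT$ plays that use $e_l$. Then $\mathrm{KL}(\Prob_0\|\Prob_l)=NT\Delta^2\E_0[F_l]/2$. By Pinsker's and Jensen's inequalities,
\[
\frac1n\sum_l\E_l[F_l]\le\frac1n+\sqrt{\frac{NT\Delta^2}{4n}}\le\frac34 .
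\]
So for some $l$ the average regret is at least $\Delta T/4$.\qed

\subsection{Proof of Theorem \ref{thm:adaptive}}
Let $e$ be a unit vector in $\mathrm{span}(U_1)$. Identify the orthogonal complement $\mathcal W$ of that subspace with $\R^D$, where $D=d-m\ge2$. Put
\[
\Delta=10^{-5}\min\{1,D^2/R_0\},\qquad\sigma=10\Delta/\sqrt D .
\]
Rewards take the values $\pm1$, so the noise is $1$-sub-Gaussian. Under the \emph{null}, $\theta=\Delta e$. Under the \emph{alternative}, $\theta=\Delta e+\xi$ with $\xi$ uniform on $\{\pm\sigma\}^D$.

Let $v_t\in\mathcal W$ be a unit vector parallel to the posterior mean of $\xi$ before time $t$, computed under the alternative. If that mean is zero, take a fixed unit vector. Thus $v_t$ is a function of the past actions and rewards. Under both hypotheses, the action set is
\[
\mathcal A_t=\{e\}\cup\{a\in\mathcal W:\ \|a\|\le1,\ \ip{a}{v_t}=0\}.
\]
Given the past, the reward has mean $\Delta$ for $e$ and mean $0$ for every other action, under either hypothesis. The law of a $\pm1$ variable is determined by its mean, so the history $\mathcal H$ has the same law under both. Let $n$ be the expected number of plays in $\mathcal W$. The null has $\zeta=0$ and regret $\Delta n$, so $n\le R_0/\Delta$.

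From now on, work under the alternative. Let $\Prob_\xi$ be the law of $\mathcal H$ given $\xi$, and let $\xi^{(l)}$ be $\xi$ with coordinate $l$ flipped. The divergence between $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ is at most $\frac43(\mu-\mu')^2$. By the independence of the coordinates, the convexity of the divergence and the chain rule,
\[
\mathrm I(\xi;\mathcal H)\le\sum_l\mathrm I(\xi_l;\mathcal H\mid\xi_{-l})\le\frac12\sum_l\E\,\mathrm{KL}(\Prob_\xi\|\Prob_{\xi^{(l)}})\le\frac83\sigma^2n\le0.003D .
\]
For a fixed unit vector $v$, Lemma~\ref{lem:quad} gives $\E e^{\ip{\xi}{v}^2/(4\sigma^2)}\le\sqrt2$. The Donsker--Varadhan inequality and $D\ge2$ then yield
\[
\E\ip{\xi}{v_t}^2\le\sigma^2\big(4\,\mathrm I(\xi;\mathcal H)+2\log2\big)\le0.8\,\sigma^2D .
\]
The best action in $\mathcal A_t\cap\mathcal W$ has mean reward
\[
\sqrt{\sigma^2D-\ip{\xi}{v_t}^2}\ge\sigma\sqrt D\Big(1-\frac{\ip{\xi}{v_t}^2}{\sigma^2D}\Big),
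\]
whose expectation is at least $0.2\,\sigma\sqrt D=2\Delta$. The algorithm earns at most $\Delta$ per step in expectation. Hence some $\xi$ gives regret at least $\Delta T$, which is the claimed bound.\qed

\end{document}
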